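# Minimizing UCB Is Asymptotically Bayes-Optimal in High Dimensional Noisy Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Bayesian optimization is usually regarded as a compromise, and its guarantees concern stationarity rather than the value found. We show that in high dimension it loses nothing to leading order. Let the objective be a Gaussian process on $\mathbb R^d$ with the RBF kernel, observed $n\le d$ times with noise variance $\sigma^2>0$. We prove that the lowest expected value attainable by any policy in $T$ rounds is $-(1+o(1))\sqrt{c\rho_Tn}$. Here $c\in(0,1)$ solves $ce^{1-c}=1/(1+\sigma^2)$, and $\rho_0=0$, $\rho_T=e^{\rho_{T-1}-1}$, with $\rho_\infty=1$ for fully sequential policies. The myopic algorithms MinUCB and LA-MinUCB of Fan et al. attain this value for every noise level and every number of rounds, and so does the parallel knowledge gradient. We also show that the sequential formula fails once $n$ exceeds $d$ by a constant factor. The proof reduces an arbitrary policy to a local gradient search and gives a sharp bound on the gradient information in noisy evaluations.

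## 1 Introduction

Bayesian optimization chooses expensive evaluations using a Gaussian process (GP) model of the objective. For a given budget, the Bayes-optimal policy solves a dynamic program over posterior distributions. This program is intractable in general, so practical methods use myopic acquisition functions.

In high dimension a second simplification is common, which is to search locally. GIBO [2, 3] alternates between reducing the posterior uncertainty of the gradient and taking a gradient step. Fan, Wang, Ng and Hu [1] replaced this step by minimization of the upper confidence bound (UCB), obtaining MinUCB, and also proposed a look ahead version, LA-MinUCB. They gave a stationarity rate for the first, showed that the second is Bayes-optimal for its UCB objective when one iteration remains, and asked whether better exploitation strategies exist. Their work leads to two questions.

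1) How much does minimizing UCB lose against the best of all policies, which may search globally and plan the entire budget?

2) Can it be efficient when the budget is too small to estimate even one gradient accurately?

We answer both for the RBF kernel and budgets $n\le d$, a regime that occurs in benchmarks with thousands of variables [4]. The optimal expected value in $T$ rounds is
$$-(1+o(1))\sqrt{c\,\rho_T\,n},$$
where $c$ depends only on the noise and $\rho_T$ only on the number of rounds. Both algorithms attain it. Our contributions are as follows.

- We show that a noisy evaluation removes at most $c$ units of gradient variance on average, whatever the design, and that this constant is sharp (Theorem 1).
- We deduce a bound on the value of every policy, in every dimension (Theorem 2).
- We prove that MinUCB and LA-MinUCB match this bound, and we find optimal batch sizes (Theorems 3 and 4).
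- We show that $n=d$ is the threshold for the sequential formula (Theorem 5).

## 2 Literature Review

Wu et al. [3] proved the first stationarity rates for GIBO, and observed experimentally that local solutions of high dimensional GP samples are very good. Fan et al. [1] obtained similar rates for MinUCB. Von Rohr et al. [5] recently gave faster rates and local regret bounds for objectives in a reproducing kernel Hilbert space (RKHS). These convergence rates use batches larger than $d$, and they do not compare the value found with that of the best policy. The constant $c$ already appears in [3, Lemma 4], in Lambert function form, as the variance removed by a central difference with two evaluations. We show that one evaluation can remove the same amount, and that no design does better on average.

The knowledge gradient [6, 7] is optimal for one step by construction. Its consistency for GPs was proved by Bect et al. [8], whose supermartingale viewpoint we use. Cashore et al. [9] computed optimal policies for a one-dimensional Markov problem and found numerically that one-step look ahead is close to optimal. Takeno [10] bounds the regret of a regularized look ahead rule through the information gain. Scarlett [11] determined the optimal cumulative regret in one dimension up to a logarithmic factor. We are not aware of an earlier determination of the leading constant of the Bayes-optimal value for RBF point evaluations at a fixed positive noise level.

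Benning and Döring studied steps that minimize a conditional expectation [12], and deterministic limits of algorithms with exact gradients [13]. Paths with orthogonal increments are central to spin glass optimization [14], where matching hardness results are known for Lipschitz algorithms [15]. Our bound counts evaluations and assumes no regularity of the policy.

Several ingredients of the proof come from elsewhere. Lemma 3 adapts the idea of reducing correlations by conditioning [16, 17], with an energy increment argument as in [18]. Lemma 4 locates a distribution by averaging independent copies, as in spin glass theory [19]. We also use the method of mixtures [20] and two classical matrix inequalities [21, 22].

## 3 Preliminaries

### 3.1 Bayesian Optimization

We minimize $f\sim GP(0,k)$ on $\mathbb R^d$, where $k(x,x')=e^{-|x-x'|^2/2}$. Other length and output scales reduce to this case by rescaling. An evaluation at $z_i$ returns $y_i=f(z_i)+\varepsilon_i$, with independent $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ and fixed $\sigma>0$.

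A *$T$-round policy* makes $n$ evaluations in at most $T$ batches, and then outputs any point $\hat x$. The size and the points of each batch may depend on all earlier batches and on independent randomness. Define
$$V_T(n,d)=\sup_{T\text{-round policies}}\mathbb E[-f(\hat x)].$$
We write $T=\infty$ when the number of rounds is unrestricted.

Let $c\in(0,1)$ and $\rho_T$ be defined by
$$ce^{1-c}=\frac1{1+\sigma^2},\qquad \rho_0=0,\quad \rho_T=e^{\rho_{T-1}-1},\quad\rho_\infty=1,$$
and put $s=1-c$. Since $(1+\sigma^2)e^x=e^{x-s}/c\ge1+x/c$,
$$\frac{x}{(1+\sigma^2)e^x-1}\le c\quad\text{for all }x>0,\text{ with equality at }x=s.\tag{1}$$

### 3.2 Gaussian process and its derivatives

Let $\mu_{\mathcal D}$ and $\sigma_{\mathcal D}$ be the posterior mean and standard deviation given a dataset $\mathcal D$. Let $\mu_i$ and $k_i$ be the posterior mean and covariance after $i$ evaluations. Let $\mathcal F_i$ be generated by these evaluations and the randomness of the policy. Gaussian conditioning gives
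$$\psi_i=\frac{k_{i-1}(z_i,\cdot)}{\sqrt{k_{i-1}(z_i,z_i)+\sigma^2}},\qquad \mu_i=\mu_{i-1}+\xi_i\psi_i,\qquad k_i=k_{i-1}-\psi_i\otimes\psi_i .$$
Here $\xi_i\sim\mathcal N(0,1)$ is independent of $\mathcal F_{i-1}$, and $\psi_i$ depends only on $z_1,\dots,z_i$.

Evaluation $i$ therefore reduces the trace of the posterior covariance of $\nabla f(u)$ by $|\nabla\psi_i(u)|^2$. The *error function* $E_{d,k,\sigma}(b)$ of [3] is the infimum of this trace over designs with $b$ points.

## 4 The relationship between gradient information and the value of a policy

Variance reduction is not submodular: an evaluation that is useless alone can make later ones more informative. A policy can also move its point of interest and reuse old data. The first theorem bounds the total effect of both.

**Theorem 1.** *Let $z_1,\dots,z_n\in\mathbb R^d$ be arbitrary, and let $u(1),\dots,u(n)\in\mathbb R^d$ take at most $B$ distinct values. Then*
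$$\sum_{i=1}^n|\nabla\psi_i(u(i))|^2\le cn+B(B-1).$$
*Moreover, $d-cb\le E_{d,k,\sigma}(b)\le d-c(b-1)$ for $1\le b\le d$.*

An arbitrary policy has no current iterate and need not estimate gradients. Nevertheless, we show that after a small amount of side information is revealed, the conditional distribution of its output has a center at each stage. Up to $o(\sqrt n)$, its reward comes from information about the gradient at these centers. Together with Theorem 1, this gives the following bound.

**Theorem 2.** *For every $T\in\{1,2,\dots,\infty\}$, as $n\to\infty$,*
$$\sup_{d\ge1}V_T(n,d)\le(1+o(1))\sqrt{c\rho_Tn}.$$

The bound also applies to policies restricted to any subset of $\mathbb R^d$. For comparison, bounding the posterior mean by its RKHS norm gives $V_\infty^2\le n/(1+\sigma^2)=e^{1-c}cn$, which is not sharp for any $\sigma>0$.

## 5 Optimality Analysis of MinUCB and LA-MinUCB

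Fix $\beta\ge0$, an initial point $x_1$ and batch sizes $b_t\ge2$. Iteration $t$ of the algorithms in [1] has two steps.

1. **Local exploration.** Evaluate a batch of $b_t$ points. MinUCB chooses the batch to minimize the trace of the posterior covariance of $\nabla f(x_t)$. LA-MinUCB chooses it to minimize the expected value of $\inf_x\{\mu(x)+\beta\sigma(x)\}$ after the batch.
2. **Local exploitation.** With the updated dataset $\mathcal D_t$, set $x_{t+1}=\arg\min_x\{\mu_{\mathcal D_t}(x)+\beta\sigma_{\mathcal D_t}(x)\}$.

Each iteration may also evaluate the iterate once, and this evaluation counts toward $n$. When rounds are counted, we omit it from LA-MinUCB, where it would occupy a round of its own. It is enough to solve each optimization to accuracy $c/n$, so optimizers need not exist. For $\beta=0$, LA-MinUCB is the parallel knowledge gradient [7].

**Theorem 3.** *Put $p_t=b_t-1$ and $P_t=p_1+\dots+p_t$. If $T$ iterations use $n\le d$ evaluations, then both algorithms satisfy*
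$$\mathbb E[-f(x_{T+1})]\ge\sqrt c\,\sum_{t=1}^T\frac{p_t}{\sqrt{P_t}}\exp\Big(-\frac12\sum_{r=t}^T\frac{p_r}{P_r}\Big)-C_\sigma(1+\beta)\sqrt T,$$
*where $C_\sigma$ depends only on $\sigma$.*

Combining Theorems 2 and 3 gives our main result.

**Theorem 4.** *Fix $\sigma>0$ and $\beta\ge0$, and let $n\to\infty$ with $d\ge n$. For every $T\in\{1,2,\dots,\infty\}$,*
$$V_T(n,d)=(1+o(1))\sqrt{c\rho_Tn}.$$
*Both MinUCB and LA-MinUCB attain this value under the following schedules.*

- *For finite $T$: any schedule with $T$ iterations and $P_t/P_{t+1}\to\rho_t$ for $1\le t<T$.*
- *For $T=\infty$: any schedule with $o(n)$ iterations and $\max_tb_t=o(n)$.*

For example, with $\beta=3$ and batches of size $\lceil\sqrt n\rceil$, either algorithm matches the fully sequential Bayes-optimal policy to leading order. Yet by Theorem 1, at least a fraction $1-c$ of the gradient variance remains at every point throughout the run.

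The two constants give the separate costs of noise and parallelism. We have $c\approx0.865$ at $\sigma=0.1$ and $c\approx0.232$ at $\sigma=1$. Also $\rho_1\approx0.368$, $\rho_2\approx0.531$, and $1-\rho_T\sim2/T$.

The condition on the dimension cannot be weakened beyond lower order terms.

**Theorem 5.** *Let $d=d(n)$. Then $V_\infty(n,d)/\sqrt{cn}\to1$ if and only if $\liminf d/n\ge1$.*

All proofs are in Appendix A.

## 6 Conclusion

For the RBF prior and budgets up to the dimension, we determined the Bayes-optimal value of noisy optimization to leading order, and showed that minimizing UCB attains it. Neither global exploration nor longer look ahead improves the leading constant.

The results assume a known kernel, and the guarantees for the algorithms assume an unconstrained domain. The error term that our proof gives in Theorem 2 decays slowly. We do not separate minimizing UCB from a suitably tuned gradient method. The optimal value under noise at $n=\alpha d$ with $\alpha>1$, and the case of Matérn kernels, are not settled here.

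## Appendix A. Theoretical analysis

Section A.1 collects facts about the kernel. Section A.2 bounds the gradient information, and A.3–A.4 apply this bound to arbitrary policies. Section A.5 analyzes the two algorithms, and A.6 proves the dimension threshold.

By symmetry we replace $f$ by $-f$. Thus we maximize $f$, and the exploitation step maximizes $\mu-\beta\sigma$. The letter $C$ denotes an absolute constant that may change between lines. Maximizers and eigenvectors are chosen measurably.

### A.1 Some properties of the RBF kernel

Let $H$ be the RKHS of $k$, with norm $\|\cdot\|$, and put $\phi(x)=k(x,\cdot)$. For any center $u$ and any orthonormal coordinates, the functions
$$x\mapsto k(u,x)\,(x-u)^\alpha/\sqrt{\alpha!},\qquad\alpha\in\mathbb N_0^d,\tag{2}$$
form an orthonormal basis of $H$ [23]. The coefficients of $h\in H$ of degrees zero and one are $h(u)$ and $\nabla h(u)$. Let $\Pi_u$ be the projection onto degrees at least two. Then
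$$\langle h,h'\rangle=h(u)h'(u)+\nabla h(u)\cdot\nabla h'(u)+\langle h,\Pi_uh'\rangle.\tag{3}$$
Since $\|\Pi_u\phi(x)\|^2=1-k(u,x)^2(1+|x-u|^2)$ and $|x-u|^2\ge1-k(u,x)^2$, we also have
$$\|\Pi_u\phi(x)\|\le1-k(u,x)^2.\tag{4}$$

Let $\Phi:\mathbb R^n\to H$ have columns $\phi(z_i)$, and let $K=\Phi^*\Phi$. The formula for the posterior covariance gives $\sum_i\psi_i\otimes\psi_i=\Phi(K+\sigma^2I)^{-1}\Phi^*\preceq I$. Hence, for every $u$,
$$\|\psi_i\|\le1,\qquad\sum_i\psi_i(u)^2\le1,\qquad\sum_i\nabla\psi_i(u)\nabla\psi_i(u)^\top\preceq I.\tag{5}$$

### A.2 Gradient information in a noisy design

Write $\circ$ for the entrywise product. We use two results about positive semidefinite $n\times n$ matrices.

- If $X,Y$ have decreasing eigenvalues $x_j,y_j$, then $\det(X+Y)\le\prod_j(x_j+y_{n+1-j})$ [21].
- If $Y$ has unit diagonal, then the eigenvalues of $X\circ Y$ are majorized by those of $X$ [22].

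**Lemma 1.** *Let $A,N$ be positive semidefinite with $A_{ii}=1$ and $N_{ii}\ge s$. Put $M=A\circ N+(s^2/c)I$. Then*
$$\det\big(s^2M+s(1+s)A\big)\le\det M.$$

*Proof.* Let $a_1\ge\dots\ge a_n$ be the eigenvalues of $A$, and $q_1\le\dots\le q_n$ those of $M$. Put $F_j(q)=\log(s^2+s(1+s)a_j/q)$. By [21], it suffices to prove $\sum_jF_j(q_j)\le0$.

Write $N=DN'D$, where $N'$ has unit diagonal and $D$ is diagonal with $D^2\succeq sI$. The ordered eigenvalues of $A\circ N=D(A\circ N')D$ are at least $s$ times those of $A\circ N'$. So [22] gives
$$\sum_{j\le l}(q_j-q_j')\ge0\quad\text{for all }l,\qquad\text{where }q_j'=s^2/c+sa_{n+1-j}.$$
Each $F_j$ is convex. The weights
$$-F_j'(q_j)=\frac{(1+s)a_j}{q_j\,(sq_j+(1+s)a_j)}$$
are nonnegative and nonincreasing in $j$. Convexity and summation by parts therefore give
$$\sum_j\big(F_j(q_j')-F_j(q_j)\big)\ge\sum_j-F_j'(q_j)(q_j-q_j')\ge0.$$

Put $\alpha_j=ca_j/s$. These numbers have mean $c/s$. Moreover $2\sum_jF_j(q_j')=\sum_j\log\Psi(\alpha_j,\alpha_{n+1-j})$, where
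$$\Psi(\alpha,\alpha')=\Big(s^2+\frac{(1+s)\alpha}{1+\alpha'}\Big)\Big(s^2+\frac{(1+s)\alpha'}{1+\alpha}\Big).$$
Let $m=(\alpha+\alpha')/2$ and $\nu=s^2(1+s)$. We claim that $\log\Psi\le2\nu(m-c/s)$. Summing the claim over $j$ finishes the proof.

For fixed $m$, $\Psi$ is a ratio of affine functions of $\alpha\alpha'\in[0,m^2]$, with positive denominator $1+2m+\alpha\alpha'$. It is thus monotone in $\alpha\alpha'$, and we only need to check the endpoints.

If $\alpha=\alpha'$, then $\sqrt\Psi=s^2+(1+s)m/(1+m)$. This is concave in $m$, with value $1$ and slope $\nu$ at $m=c/s$, so $\sqrt\Psi\le1+\nu(m-c/s)$. If $\alpha\alpha'=0$, then
$$\Psi=s^4+2\nu m=1+2\nu(m-c/s)-(1-s^2)(1-s)^2 .$$
In both cases the claim follows from $1+x\le e^x$. ∎

**Lemma 2.** *Given a point $x$ and at most $d-b$ earlier evaluations, there is a batch of $b$ points that reduces the trace of the posterior covariance of $\nabla f(x)$ by at least $c(b-1)$.*

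*Proof.* Choose orthonormal $e_1,\dots,e_b$ orthogonal to $z-x$ for every earlier point $z$. Let $y_i$ be the observation at $x+\sqrt s\,e_i$. Posterior covariances depend only on the locations, so we may treat all locations as fixed.

For a unit vector $a\in\mathbb R^b$ with $\sum_i a_i=0$, the contrast $\sum_i a_iy_i$ is uncorrelated with all earlier observations. Its variance is $1+\sigma^2-e^{-s}$, and its covariance with $\nabla f(x)$ is $\sqrt s\,e^{-s/2}\sum_i a_ie_i$. By (1), it reduces the trace by $c$. There are $b-1$ mutually uncorrelated contrasts of this kind. ∎

**Proof of Theorem 1.** Let $\mathcal U$ be the affine hull of the points $u(i)$, and place the origin in it. Write $z_i=(z_i',w_i)\in\mathcal U\times\mathcal U^\perp$.

Consider the basis (2) at the origin. The functions of degree exactly one in the $\mathcal U^\perp$ variables span a closed subspace, which we identify with $H_{\mathcal U}\otimes\mathcal U^\perp$. Here $H_{\mathcal U}$ is the RKHS on $\mathcal U$, with feature map $\phi_{\mathcal U}$. Let $\tilde\psi_i$ be the projection of $\psi_i$ onto this subspace, and let $G$ be the Gram matrix of the $\tilde\psi_i$.

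Let $v_i$ be the $\mathcal U^\perp$ component of $\nabla\psi_i(u(i))$. Then $\phi_{\mathcal U}(u(i))\otimes v_i$ is the orthogonal projection of $\tilde\psi_i$ onto $\phi_{\mathcal U}(u(i))\otimes\mathcal U^\perp$. By (5), the components in $\mathcal U$ contribute at most $\dim\mathcal U\le B-1$ for each distinct center. Thus
$$\sum_i|\nabla\psi_i(u(i))|^2-B(B-1)\le\sum_i|v_i|^2\le\operatorname{tr}G.\tag{6}$$

Expanding $e^{w_i\cdot w_j}$ gives $K=K^0+K^1+K^1\circ N^0$, with the positive semidefinite matrices
$$K^0_{ij}=k(z_i',z_j')e^{-(|w_i|^2+|w_j|^2)/2},\qquad K^1_{ij}=K^0_{ij}\,w_i\cdot w_j,\qquad N^0_{ij}=\sum_{l\ge1}\frac{(w_i\cdot w_j)^l}{(l+1)!}.$$
The matrix $K^1$ is the Gram matrix of the projections of the $\phi(z_i)$. So $G$ has the same eigenvalues $\vartheta_i\in[0,1)$ as $K^1(K+\sigma^2I)^{-1}$.

Suppose first that all $w_i\ne0$. Let $A$ be $K^1$ normalized to unit diagonal, and put
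$$N=N^0+\operatorname{diag}\big(\sigma^2/K^1_{ii}-s^2/c\big).$$
This matrix is positive semidefinite, because $K^1_{ii}=|w_i|^2e^{-|w_i|^2}\le1/e$ and
$$c\sigma^2=e^{-s}-1+s=s^2\int_0^1(1-t)e^{-st}\,dt\ge s^2/e.$$
By (1),
$$N_{ii}=\frac{(1+\sigma^2)e^{|w_i|^2}-1}{|w_i|^2}-1-\frac{s^2}c\ge\frac1c-1-\frac{s^2}c=s.$$

The same normalization turns $K-K^0+\sigma^2I$ into $A+M$, with $M$ as in Lemma 1. Since $K^0\succeq0$, the ordered numbers $\lambda_i=\vartheta_i/(1-\vartheta_i)$ are at most the ordered eigenvalues of $AM^{-1}$. Lemma 1 gives
$$\sum_i\log\big(s^2+s(1+s)\lambda_i\big)\le0.\tag{7}$$
Indices with $w_i=0$ split off from both $K^1$ and $K-K^0+\sigma^2I$. They add zero eigenvalues, whose terms in (7) are negative, so (7) holds in general.

Put $\gamma=s/(1+s)$. For $\vartheta\in[0,1)$ and $\lambda=\vartheta/(1-\vartheta)$, define
$$\Xi(\vartheta)=c-\vartheta+\gamma\log\big(s^2+s(1+s)\lambda\big).$$
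Its derivative in $\lambda$ is $\gamma/(\gamma+\lambda)-(1+\lambda)^{-2}$, which has the sign of $\lambda(\lambda-c/s)$. So $\Xi$ strictly decreases to $\Xi(c)=0$ and then strictly increases. By (7),
$$\operatorname{tr}G+\sum_i\Xi(\vartheta_i)\le cn.\tag{8}$$
Now (6) and (8) prove the first assertion. Its case $B=1$ and Lemma 2 give the bounds on the error function. ∎

### A.3 Localization of an arbitrary policy

Fix a policy, and let $n$ be large. The estimates in this section and the next are uniform in the policy and in $d$.

Put $B=\lceil\log n\rceil$ and $i_j=\lfloor jn/B\rfloor$. Divide the evaluations into *blocks* $I_j=\{i_{j-1}+1,\dots,i_j\}$ for $1\le j\le B$, and set $S_j=\sum_{i\in I_j}\xi_i\psi_i$. The blocks are unrelated to the rounds of the policy.

For a random label $\omega$, let $\mathcal G_j$ be generated by $\mathcal F_{i_j}$ and $\omega$. Define
$$m_j=\mathbb E[\phi(\hat x)\mid\mathcal G_j],\qquad\Lambda_j=\|\operatorname{Cov}(\phi(\hat x)\mid\mathcal G_j)\|_{\rm op}.$$

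**Lemma 3.** *On an extended probability space there is a label $\omega\in\{\pm1\}^L$, with $L\le(B+1)B^{140}$, such that $\mathbb E\Lambda_j\le B^{-70}$ for $0\le j\le B$.*

*Proof.* Start with the empty label. Suppose that $\mathbb E\Lambda_j>B^{-70}$ for some $j$. Let $h$ be a $\mathcal G_j$-measurable unit top eigenvector of the conditional covariance. Append a random sign $\epsilon$ whose conditional mean, given all variables defined so far, is $\langle h,\phi(\hat x)\rangle\in[-1,1]$. The new conditional mean $m_j'$ satisfies
$$\mathbb E[\epsilon\langle h,m_j'-m_j\rangle]=\mathbb E[\epsilon\langle h,\phi(\hat x)-m_j\rangle]=\mathbb E\Lambda_j .$$
Hence $\mathbb E\|m_j'\|^2-\mathbb E\|m_j\|^2=\mathbb E\|m_j'-m_j\|^2>B^{-140}$. No other $\mathbb E\|m_l\|^2$ decreases, and the sum over $l$ is at most $B+1$. So the procedure stops within the stated number of steps. ∎

**Lemma 4.** *Let $X$ be a random point in $\mathbb R^d$. Put $m=\mathbb E\phi(X)$ and $\Lambda=\|\operatorname{Cov}\phi(X)\|_{\rm op}$. Then*
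$$\|m\|^2-\big(\max_x m(x)\big)^2\le C\Lambda^{1/7}.$$

*Proof.* The maximum exists because $m$ is positive, continuous and vanishes at infinity. The case $\Lambda=0$ is immediate. Otherwise put $q=\|m\|^2$ and $N=\lceil\Lambda^{-1/7}\rceil+1$. We may assume $q\ge1/N$.

Let $X_0,\dots,X_N$ be independent copies of $X$, and let $\Sigma=\operatorname{Cov}\phi(X)$. For $i\ne j$, the variable $k(X_i,X_j)$ has mean $q$ and variance $\operatorname{tr}\Sigma^2+2\langle m,\Sigma m\rangle\le3\Lambda$. By Chebyshev's inequality, all these variables are within $q/N$ of $q$ with probability at least $1-3\Lambda N^6$.

On that event $|X_i-X_j|^2=2\log(1/q)+O(1/N)$. The average $\bar X$ of $X_1,\dots,X_N$ then satisfies
$$|X_0-\bar X|^2=\frac1N\sum_{i\ge1}|X_0-X_i|^2-\frac1{2N^2}\sum_{i,j\ge1}|X_i-X_j|^2=\Big(1+\frac1N\Big)\log\frac1q+O\Big(\frac1N\Big).$$
Since $\sqrt q\log(1/q)$ is bounded, this gives $k(X_0,\bar X)\ge\sqrt q-C/N$. Therefore
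$$\max m\ge\mathbb E\,k(X_0,\bar X)\ge\sqrt q-C/N-3\Lambda N^6,$$
which proves the lemma. ∎

Fix the label from Lemma 3. Let the *center* $u_j$ be a maximizer of $m_j$, and define
$$a_j=m_j(u_j),\qquad r_j=m_j-a_j\phi(u_j),\qquad\Delta_j=m_j-m_{j-1}.$$
Note that $\|r_j\|^2=\|m_j\|^2-a_j^2$. Lemma 4, applied conditionally, and the martingale property of $m_j$ give
$$\nabla m_j(u_j)=0,\qquad\mathbb E\|r_j\|^2\le CB^{-10},\qquad\sum_j\mathbb E\|\Delta_j\|^2\le1.\tag{9}$$

The next lemma shows that only the gradient information at the centers matters.

**Lemma 5.** *Put $\tau_j=\sum_{i\in I_j}|\nabla\psi_i(u_{j-1})|^2$ and $\delta_j=\|\Delta_j\|\,\mathbf 1\{\|\Delta_j\|\le B^{-1/4}\}$. Then*
$$\mathbb Ef(\hat x)\le\mathbb E\sum_{j=1}^B\sqrt{\tau_j}\,\delta_j+o(\sqrt n).$$

*Proof.* Since $S_j$ is $\mathcal G_j$-measurable, $\mathbb Ef(\hat x)=\mathbb E\mu_n(\hat x)=\sum_j\mathbb E\langle S_j,m_j\rangle$. Write $u=u_{j-1}$. By (9), $|\nabla m_j(u)|\le\|\Delta_j\|$. So (3) gives
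$$\langle S_j,m_j\rangle\le|S_j(u)|+|\nabla S_j(u)|\,\delta_j+\|S_j\|\,Y_j,\qquad Y_j=\|\Pi_um_j\|+\|\Delta_j\|-\delta_j.\tag{10}$$

*The last term.* Put $r=\|r_{j-1}\|+\|r_j\|$ and $\chi_j=\|\Delta_j\|^2/(\|m_{j-1}\|+\|\Delta_j\|)$. We claim that
$$\|\Pi_um_j\|\le C(\chi_j+r).$$
The bound $\|\Pi_um_j\|\le\|\Delta_j\|+r$ proves this if $r\ge\|\Delta_j\|$ or $\|m_{j-1}\|\le4\|\Delta_j\|$. In the remaining case, $a_j\ge\|m_{j-1}\|-\|\Delta_j\|-r\ge\|m_{j-1}\|/2$. The distance from $a_j\phi(u_j)$ to the line spanned by $\phi(u)$ equals $a_j\sqrt{1-k(u,u_j)^2}$, and it is at most $\|\Delta_j\|+r\le2\|\Delta_j\|$. Thus (4) gives
$$\|\Pi_um_j\|\le a_j\big(1-k(u,u_j)^2\big)+r\le8\|\Delta_j\|^2/\|m_{j-1}\|+r,$$
and the claim follows.

The function $J(m)=\|m\|^{3/2}$ has Hessian at least $\frac34\|m\|^{-1/2}I$. Therefore
$$J(m_j)-J(m_{j-1})-\langle\nabla J(m_{j-1}),\Delta_j\rangle\ge\frac{3\|\Delta_j\|^2}{8(\|m_{j-1}\|+\|\Delta_j\|)^{1/2}}\ge\frac38\chi_j^{3/2}.$$
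Taking expectations and summing gives $\sum_j\mathbb E\chi_j^{3/2}\le8/3$. Also $(\|\Delta_j\|-\delta_j)^{3/2}\le B^{1/8}\|\Delta_j\|^2$. With (9), we obtain $\sum_j\mathbb EY_j^{3/2}\le CB^{1/8}$.

The sum $S_j$ is a Hilbert space martingale sum for the filtration $(\mathcal F_i)$, with increments of norm at most $|\xi_i|$. Burkholder's inequality gives $\mathbb E\|S_j\|^3\le C(n/B)^{3/2}$. By Hölder's inequality,
$$\sum_j\mathbb E\|S_j\|Y_j\le\Big(\sum_j\mathbb E\|S_j\|^3\Big)^{1/3}\Big(\sum_j\mathbb EY_j^{3/2}\Big)^{2/3}\le C\sqrt n\,B^{-1/12}.$$

*The first two terms.* Through $\omega$, the center $u$ may depend on future observations. We handle this by a union bound over labels.

Let $v_i$ be $(\mathcal F_i)$-predictable vectors with $V=\sum_i v_iv_i^\top\preceq I$, and put $U=\sum_i\xi_iv_i$. Integrate the identity $\mathbb E\exp(\zeta\cdot U-\zeta^\top V\zeta/2)=1$ over $\zeta\sim\mathcal N(0,\theta I)$. This gives
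$$1=\mathbb E\,\frac{\exp\big(\frac\theta2U^\top(I+\theta V)^{-1}U\big)}{\det(I+\theta V)^{1/2}}\ge\mathbb E\exp\Big(\frac\theta2\Big[\frac{|U|^2}{1+\theta}-\operatorname{tr}V\Big]\Big).$$

For each value of $\omega$, the center $u$ agrees on the corresponding event with an $\mathcal F_{i_{j-1}}$-measurable point. By (5), the inequality applies to the gradients of $\psi_i$, $i\in I_j$, at each of these $2^L$ points. Summing, the variable $Z_j=|\nabla S_j(u)|^2/(1+\theta)-\tau_j$ satisfies $\mathbb Ee^{\theta Z_j/2}\le2^L$. Jensen's inequality then gives $\mathbb E(Z_j)_+\le2(L+1)/\theta$.

Take $\theta=1/B$, so that this bound is polylogarithmic in $n$. The same argument with $v_i=\psi_i(u)$ shows that $\mathbb ES_j(u)^2$ is polylogarithmic. Finally, substitute
$$|\nabla S_j(u)|\le\sqrt{1+\theta}\,\Big(\sqrt{\tau_j}+\sqrt{(Z_j)_+}\Big)$$
into (10) and sum over $j$. The factor $\sqrt{1+\theta}$ costs $o(\sqrt n)$, because $\sum_j\tau_j\le n$ and $\sum_j\mathbb E\delta_j^2\le1$. ∎

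### A.4 Proof of the bound for all policies

To account for rounds, we need to compare the gradient information of one design at two centers.

**Lemma 6.** *Given $u$ and $(\psi_i)_{i\in I}$, where $I\subseteq\{1,\dots,n\}$, there is a positive semidefinite matrix $R$ with $\operatorname{tr}R\le n$ such that, for all $w$,*
$$\Big(\sum_{i\in I}|\nabla\psi_i(u+w)|^2\Big)^{1/2}\le e^{-|w|^2/2}\Big(\sum_{i\in I}|\nabla\psi_i(u)|^2\Big)^{1/2}+\sqrt{2w^\top Rw}+1.$$

*Proof.* Expand $\psi_i(u+w)=e^{-|w|^2/2}\sum_l\langle\psi_i^{(l)},w^{\otimes l}\rangle/\sqrt{l!}$, with symmetric tensors $\psi_i^{(l)}$. Their squared Frobenius norms sum to $\|\psi_i\|^2\le1$. Define $R$ by contracting one index:
$$v^\top Rv=\sum_{i\in I}\sum_{l\ge1}\|\psi_i^{(l)}(v,\cdot)\|_F^2 .$$
Then $\operatorname{tr}R\le n$.

Given $w\ne0$, choose coordinates with first axis $w/|w|$. Let $\psi_{i,\alpha}$ be the coefficients of $\psi_i$ in the basis (2). By symmetry of the tensors,
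$$w^\top Rw=|w|^2\sum_{i\in I}\sum_{\alpha\ne0}\frac{\alpha_1}{|\alpha|}\,\psi_{i,\alpha}^2,$$
where $|\alpha|$ is the total degree. For a coordinate $p\ge2$,
$$\partial_p\psi_i(u+w)=e^{-|w|^2/2}\sum_{l\ge0}\frac{|w|^l}{\sqrt{l!}}\,\psi_{i,le_1+e_p}.$$
The term $l=0$ is $e^{-|w|^2/2}\partial_p\psi_i(u)$. By Cauchy–Schwarz, the square of the remainder is at most $|w|^2\sum_{l\ge1}\psi_{i,le_1+e_p}^2$. These multi-indices have $\alpha_1/|\alpha|\ge1/2$, so the sum over $i$ and $p$ is at most $2w^\top Rw$. The first coordinate contributes at most $1$ by (5). The triangle inequality finishes the proof. ∎

**Proof of Theorem 2.** Theorem 1 holds for every outcome, so $\sum_j\tau_j\le cn+B^2$. Lemma 5, (9) and Cauchy–Schwarz prove the case $T=\infty$. For finite $T$ we proceed in three steps.

*Step 1: the geometry of the centers.* Put $\eta=B^{-3}$. Let $\mathcal E$ be the event that
$$\|r_j\|\le\eta\quad\text{and}\quad|m_j(u_l)-a_l|\le\eta\qquad\text{for all }0\le l\le j\le B.$$
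We have $\mathbb E(m_j(u_l)-a_l)^2\le\mathbb E\Lambda_l$. With (9), this gives $\mathbb P(\mathcal E^c)\le CB^{-3}$. Events of this probability can be discarded in Lemma 5, since $\sum_j\sqrt{\tau_j}\,\delta_j\le\sqrt{nB}$ always.

Let $Q_j=\max_{l\le j}a_l^2\le1$. On $\mathcal E$, for $l\le j$,
$$a_jk(u_l,u_j)=a_l+O(\eta),\qquad Q_j=a_j^2+O(\eta),\qquad\|\Delta_j\|^2=Q_j-Q_{j-1}+O(\eta).\tag{11}$$
The first identity follows by evaluating $m_j=a_j\phi(u_j)+r_j$ at $u_l$. It implies the second, because $k\le1$. The third follows by expanding $\|a_j\phi(u_j)-a_{j-1}\phi(u_{j-1})\|^2$.

*Step 2: a batch cannot follow the center.* Call block $j$ *anchored* if there is $l<j$ such that $a_l^2\ge B^{-1/4}$ and evaluations $i_l+1,\dots,i_j$ belong to one round. Its anchor $l(j)$ is the least such $l$. For the other blocks put $l(j)=j-1$. Define
$$\kappa_j=k(u_{l(j)},u_{j-1}),\qquad\tau_j'=\sum_{i\in I_j}|\nabla\psi_i(u_{l(j)})|^2 .$$

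The event that block $j$ is anchored at $l$ belongs to $\mathcal G_l$. On this event all points up to $z_{i_j}$ have been chosen by time $i_l$. Hence the matrix $R$ of Lemma 6, for $u_l$ and $I_j$, is $\mathcal G_l$-measurable there.

Given $\mathcal G_l$, the vector $g=\nabla m_{j-1}(u_l)$ has mean $\nabla m_l(u_l)=0$ and covariance at most $\Lambda_lI$. So the expectation of $g^\top Rg$ over this event is at most $nB^{-70}$. By Markov's inequality and a union bound over $(l,j)$, we may assume that $g^\top Rg\le\eta^2n$ for every anchored block.

With $w=u_{j-1}-u_l$, we have
$$g=a_{j-1}\kappa_j\,w+\nabla r_{j-1}(u_l).$$
By (11), $a_{j-1}\kappa_j\ge B^{-1/8}/2$. Thus $\sqrt{w^\top Rw}\le4B^{1/8}\eta\sqrt n$, and Lemma 6 gives
$$\sqrt{\tau_j}\le\kappa_j\sqrt{\tau_j'}+o(\sqrt n/B).$$
This is trivially true for unanchored blocks as well. Applying Theorem 1 to the centers $u_{l(j)}$, we obtain
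$$\sum_j\sqrt{\tau_j}\,\delta_j\le\sqrt{cn+B^2}\,\Big(\sum_j\kappa_j^2\delta_j^2\Big)^{1/2}+o(\sqrt n).\tag{12}$$

*Step 3: summing over rounds.* At most $T-1$ blocks meet more than one round. They contribute at most $TB^{-1/2}$ to $\sum_j\kappa_j^2\delta_j^2$.

Every other unanchored block has $a_{j-1}^2<B^{-1/4}$. If its $\delta_j$ is nonzero, (11) gives $Q_j=O(B^{-1/4})$. Since $Q_j$ is nondecreasing, these blocks contribute $O(B^{-1/4}+B\eta)$ in total.

The anchored blocks within one round share an anchor $l$ and form an interval $l<j\le l'$. For these blocks, (11) gives $\kappa_j^2=Q_l/Q_{j-1}+O(\eta B^{1/4})$. If $\delta_j\neq0$, it also gives $Q_j/Q_{j-1}\le1+O(B^{-1/4})$. Hence
$$\kappa_j^2\delta_j^2\le(1+o(1))\,Q_l\log(Q_j/Q_{j-1})+O(\eta B^{1/4}),$$
and the round contributes at most $Q_l\log(Q_{l'}/Q_l)+o(1)$.

The intervals $[Q_l,Q_{l'}]$ of successive rounds are ordered. For any $0<q_1\le q_1'\le q_2\le\dots\le q_T'\le1$, induction and scaling give
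$$\sum_{t=1}^Tq_t\log\frac{q_t'}{q_t}\le q_T\rho_{T-1}+q_T\log\frac1{q_T}\le e^{\rho_{T-1}-1}=\rho_T.$$
Thus $\sum_j\kappa_j^2\delta_j^2\le\rho_T+o(1)$. Now (12) and Lemma 5 finish the proof. ∎

### A.5 Optimality proof of MinUCB and LA-MinUCB

Define
$$W(\mathcal D)=\sup_x\{\mu_{\mathcal D}(x)+\beta(1-\sigma_{\mathcal D}(x))\}.$$
We have $W(\emptyset)=0$. Further evaluations cannot decrease $W$ in conditional expectation, because $\mu(x)$ is a martingale and $\sigma(x)$ is nonincreasing.

**Lemma 7.** *Suppose that a batch of $b$ points, added to $\mathcal D$, reduces the trace of the covariance of $\nabla f(x)$ by $\tau>0$. Let $\mathcal D'$ be the resulting dataset. For $0\le h\le1$,*
$$\mathbb E[W(\mathcal D')\mid\mathcal D]\ge e^{-h^2/2}\Big(\mu_{\mathcal D}(x)+\beta(1-\sigma_{\mathcal D}(x))+h\sqrt\tau\Big)-\beta h-\frac{Ch^2(\|\mu_{\mathcal D}\|+\sqrt b)}{\sqrt\tau}.$$

*Proof.* Condition on $\mathcal D$, and let $i$ range over the batch. Put $v_i=\nabla\psi_i(x)$. We bound the supremum from below by its value at $x+w$, where
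$$w=h\tau^{-1/2}\sum_i\xi_iv_i .$$
This vector is $\mathcal N(0,\Gamma)$ with $\operatorname{tr}\Gamma=h^2$. By (5), $\Gamma\preceq(h^2/\tau)I$, so $\|\Gamma\|_F\le h^2/\sqrt\tau$. Gaussian integration by parts gives
$$\mathbb E\mu_{\mathcal D'}(x+w)=\langle\mu_{\mathcal D},\mathbb E\phi(x+w)\rangle+\frac h{\sqrt\tau}\sum_i\langle\psi_i,\mathbb E\,\partial_{v_i}\phi(x+w)\rangle .$$

The map $\phi(x+w)\mapsto e^{\mathrm i\zeta\cdot w}$, with $\zeta\sim\mathcal N(0,I)$, extends to an isometry from $H$ into $L^2$. It sends
$$\mathbb E\phi(x+w)-e^{-h^2/2}\phi(x)\mapsto\epsilon(\zeta),\qquad\mathbb E\,\partial_v\phi(x+w)-e^{-h^2/2}\partial_v\phi(x)\mapsto\mathrm i(\zeta\cdot v)\epsilon(\zeta),$$
where $\epsilon(\zeta)=e^{-\zeta^\top\Gamma\zeta/2}-e^{-h^2/2}$. Since $|\epsilon(\zeta)|\le|\zeta^\top\Gamma\zeta-\operatorname{tr}\Gamma|/2$, its $L^4$ norm is at most $C\|\Gamma\|_F$. The two differences therefore have norms at most $C\|\Gamma\|_F$ and $C|v|\|\Gamma\|_F$.

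Using $\sum_i|v_i|^2=\tau$ and $\sum_i|v_i|\le\sqrt{b\tau}$, we get
$$\mathbb E\mu_{\mathcal D'}(x+w)\ge e^{-h^2/2}\big(\mu_{\mathcal D}(x)+h\sqrt\tau\big)-Ch^2\tau^{-1/2}\big(\|\mu_{\mathcal D}\|+\sqrt b\big).$$
Finally, $\sigma_{\mathcal D'}(x+w)\le\sigma_{\mathcal D}(x)+\|\phi(x+w)-\phi(x)\|\le\sigma_{\mathcal D}(x)+|w|$. The lemma follows since $\mathbb E|w|\le h$ and $\sigma_{\mathcal D}\le1$. ∎

**Proof of Theorem 3.** Let $W_t$ be the value of $W$ after iteration $t$, and put $h_t^2=p_t/P_t$.

In MinUCB, $x_t$ attains $W_{t-1}$. By Lemma 2, the batch that minimizes the trace has $\tau\ge cp_t$, and we apply Lemma 7 to it. LA-MinUCB maximizes the expected value of $W$. It therefore does at least as well as the batch of Lemma 2 placed at a point attaining $W_{t-1}$. In both algorithms the optional extra evaluation cannot decrease $\mathbb EW$.

At most $3P_t$ evaluations precede the batch, so $\mathbb E\|\mu_{\mathcal D}\|\le\sqrt{3P_t}$. Also $b_t\le2P_t$. Lemma 7 now gives
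$$\mathbb EW_t\ge e^{-h_t^2/2}\Big(\mathbb EW_{t-1}+\sqrt c\,\frac{p_t}{\sqrt{P_t}}\Big)-C_\sigma(1+\beta)h_t .$$
Unrolling the recursion gives the main term of the theorem. The accumulated error is $C_\sigma(1+\beta)$ times
$$\sum_th_te^{-\frac12\sum_{r>t}h_r^2}\le\sqrt{eT}\,\Big(\sum_th_t^2e^{-\sum_{r\ge t}h_r^2}\Big)^{1/2}\le\sqrt{eT}.$$
Here we used $h_t\le1$ and compared the last sum with $\int_0^\infty e^{-x}dx$.

Solving the optimizations to accuracy $c/n$ loses $O(1/n)$ per iteration and replaces $cp_t$ by $c(p_t-1/n)$. Both changes are absorbed in $C_\sigma$. The proof ends with $\mathbb Ef(x_{T+1})=\mathbb E\mu_{\mathcal D_T}(x_{T+1})\ge\mathbb EW(\mathcal D_T)-\beta$. ∎

**Proof of Theorem 4.** By Theorem 2, only the lower bounds remain. Under either schedule the error in Theorem 3 is $o(\sqrt n)$, and the final value $P$ of $P_t$ is $(1-o(1))n$. The sum in Theorem 3 is the final value of the recursion
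$$v_0=0,\qquad v_t=e^{-h_t^2/2}\big(v_{t-1}+h_t^2\sqrt{P_t}\big).$$

For finite $T$, the schedule gives $h_t^2\to1-\rho_{t-1}$, so $e^{-h_t^2}\to\rho_t$. If $v_{t-1}^2/P_{t-1}\to\rho_{t-1}$, then $v_{t-1}/\sqrt{P_t}\to\rho_{t-1}$, and hence $v_t^2/P_t\to\rho_t$. Since $v_1^2/P_1=\rho_1$, induction gives $v_T^2/n\to\rho_T$.

For unrestricted rounds, use $\sum_{r>t}h_r^2\le\log(P/P_t)$. The sum in Theorem 3 is then at least
$$\frac1{\sqrt P}\sum_tp_te^{-h_t^2/2}\ge\sqrt P\,\Big(1-\frac1{2P}\sum_t\frac{p_t^2}{P_t}\Big).$$
Let $p=\max_tp_t$. Separating the terms with $P_t\le p$ gives $\sum_tp_t^2/P_t\le p\,(2+\log(P/p))=o(P)$. ∎

### A.6 The threshold in the dimension

**Proof of Theorem 5.** If $\liminf d/n\ge1$, apply Theorem 4 with $\min(n,d)$ evaluations, together with Theorem 2.

Conversely, suppose that some policies attain $(1-o(1))\sqrt{cn}$. Step 1 in A.4 does not use the number of rounds. By Lemma 5 and (11), for each large $n$ there is an outcome in $\mathcal E$ with
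$$\sum_j\sqrt{\tau_j/(cn)}\,\sqrt{Q_j-Q_{j-1}}\ge1-o(1).$$
Fix these outcomes. The two vectors in this inner product have norms at most $1+o(1)$. So they are at distance $o(1)$, and $\sum_j\tau_j=cn+o(n)$.

Use the notation of the proof of Theorem 1, with $u(i)=u_{j-1}$ for $i\in I_j$. By (6) and (8), both $\sum_i|v_i|^2$ and $\operatorname{tr}G$ equal $cn-o(n)$, and $\sum_i\Xi(\vartheta_i)=o(n)$. The function $\Xi$ is bounded away from zero outside each neighborhood of $c$. Hence $\|G-cI\|_1=o(n)$, where $\|\cdot\|_1$ is the trace norm.

By Pythagoras,
$$\sum_i\|\tilde\psi_i-\phi_{\mathcal U}(u(i))\otimes v_i\|^2=\operatorname{tr}G-\sum_i|v_i|^2=o(n).$$
Let $G'_{ii'}=k(u(i),u(i'))\,v_i\cdot v_{i'}$ be the Gram matrix of the second family. The inequality $\|XY\|_1\le\|X\|_F\|Y\|_F$ gives $\|G'-G\|_1=o(n)$. Therefore
$$\|G'-cI\|_1=o(n).\tag{13}$$

Fix $\epsilon>0$, and let $\mathcal J$ be the union of the blocks with $Q_{j-1}>\epsilon$. The blocks with $Q_j\le\epsilon$ contribute at most $(\epsilon+o(1))cn$ to $\sum_j\tau_j$, because the two vectors above are close. A block in which $Q$ crosses $\epsilon$ contributes at most $n/B+1$. Thus
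$$\sum_{i\in\mathcal J}|v_i|^2\ge(1-\epsilon-o(1))\,cn.$$

By (11), $k(u(i),u(i'))\ge\sqrt\epsilon/2$ for $i,i'\in\mathcal J$. With one of these centers as origin, all their norms are bounded in terms of $\epsilon$. The identity
$$1/k(u,u')=\big\langle e^{|u|^2}\phi(u),\,e^{|u'|^2}\phi(-u')\big\rangle$$
then writes $1/k$ as a matrix of inner products of bounded vectors. Entrywise multiplication by such a matrix increases the trace norm by at most a constant depending on $\epsilon$. It also fixes $I$.

Restricting (13) to $\mathcal J$ and multiplying entrywise by $1/k$ gives
$$\big\|(v_i\cdot v_{i'})_{i,i'\in\mathcal J}-cI\big\|_1=o(n).$$
Taking traces shows that $|\mathcal J|\ge(1-\epsilon-o(1))n$. The matrix $(v_i\cdot v_{i'})$ has rank at most $d$, so $|\mathcal J|\le d+o(n)$. Since $\epsilon$ was arbitrary, $\liminf d/n\ge1$. ∎
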